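# Local Solutions of the Gaussian-Kernel Ramp Method: A Regret Gap for Treatment Selection with Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

### Summary

The kernel ramp method of Huang and Fong (2014) derives a treatment-selection rule by minimizing a nonconvex criterion. Its theory concerns the global minimizer, whereas the difference of convex functions algorithm (DCA) returns only a critical point. We give conditions under which a critical point is enough. The weights are bounded, and a fixed number $d$ of markers have a density bounded above and below on a bounded support. The decision boundary has Hölder smoothness $\gamma\ge2$ and cuts the support into finitely many regions without outward cusps. The net benefit of treatment is comparable to the $\kappa$th power of the distance to the boundary, but need not be continuous.

With a Gaussian kernel and suitable tuning, we prove that with high probability **every** critical point has regret that is either bounded away from zero or at most an explicit rate. DCA started at zero ends in the second group. For $\kappa\ge1$ the rate is minimax up to logarithmic factors, and for $\kappa=1$ it is $n^{-2\gamma/(3\gamma+d-1)}$. For $\kappa<1$ we obtain a rate that does not match our lower bound. Hold-out tuning attains these rates adaptively, and a slight modification of DCA needs only polynomially many iterations.

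### Keywords

Biomarker Combination; Difference of Convex Functions Algorithm; Kernel Method; Minimax Rate; Ramp Loss; Treatment Selection

## 1. Introduction

A treatment-selection rule can be simple even when disease risk is not. Many prognostic factors may act on risk in irregular ways, while a smooth surface in marker space separates the subjects who benefit from those who do not. This is the main reason to optimize a rule directly (Zhang et al., 2012; Zhao et al., 2012) instead of deriving it from a risk model.

Direct optimization is a weighted classification problem. Zhao et al. (2012) solved it with a weighted support vector machine (SVM). Huang and Fong (2014) replaced the hinge loss by the ramp loss and applied DCA, following Liu et al. (2005) and Wu and Liu (2007). In their simulations with a large tuning set, the ramp estimator generally outperformed the SVM, including with the Gaussian kernel. Their consistency theorem, however, is about the global minimizer. So are the later rates for bounded nonconvex losses in Zhou et al. (2017) and Wang (2026). DCA is not known to find that minimizer.

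The classification literature indicates how much could be gained. Minimax rates for smooth boundaries are attained by global empirical risk minimization over nets or neural networks (Mammen and Tsybakov, 1999; Hu et al., 2022). Known rates for Gaussian SVMs under geometric noise conditions do not improve with higher-order smoothness of the boundary (Steinwart and Scovel, 2007; Blaschzyk and Steinwart, 2022). When the net benefit vanishes linearly at the boundary, the localized SVM of the latter paper has rate $n^{-2/(d+2)+\epsilon}$. The minimax rate is $n^{-2\gamma/(3\gamma+d-1)}$, whose exponent tends to $2/3$ in every dimension as $\gamma$ grows.

Critical points of nonconvex classification criteria have been analyzed for linear rules. Mei et al. (2018) treat a correctly specified parametric model. Closest to our work, Diakonikolas et al. (2020) show that stationary points of ramp and sigmoid losses recover a homogeneous halfspace under bounded noise and regular covariate distributions. We borrow their idea of testing stationarity in a direction supplied by the optimal rule.

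In this paper we prove a regret gap for all critical points of the empirical kernel criterion, and deduce that the estimator computed by DCA is nearly minimax when $\kappa\ge1$. Stationarity forces the sloping part of the ramp to concentrate near the true boundary. It does so in precisely the weighted sense required by the improved Poincaré inequality (Boas and Straube, 1988; Drelichman and Durán, 2008). The fitted rule is therefore almost constant on each region that the boundary cuts out.

Section 2 gives the setting and results. Section 3 applies them to rare diseases with case-only weights, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Method

Let $X\in\mathbb R^d$ be the markers, $T\in\{0,1\}$ the randomized treatment with $P(T=1)=\pi\in(0,1)$, and $Y$ the disease indicator. Write $\mathrm{Risk}_a(x)=P(Y=1\mid X=x,T=a)$, and let $\delta\in[0,1)$ be the treatment/disease burden ratio. The net benefit of treatment is
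$$\tau(x)=\mathrm{Risk}_0(x)-\mathrm{Risk}_1(x)-\delta .$$
A rule $A$ has total burden $\theta(A)=E\{\mathrm{Risk}_0(X)\}-E\{A(X)\tau(X)\}$, which is minimized by $A^*=I(\tau>0)$. The regret of $A_f=I(f>0)$ is
$$\mathcal R(f)=\theta(A_f)-\theta(A^*)=E\{|\tau(X)|\,I(A_f\ne A^*)\}.$$

We observe i.i.d. pairs $(X_i,W_i)$, $i\le n$, where $W$ is any bounded weight with $E(W\mid X)=\tau(X)$. One example is
$$W=\frac{Y(1-T)}{1-\pi}-\frac{YT}{\pi}-\delta. \tag{1}$$
This is the case-only weight of Huang and Fong, with the design probability $\pi$ in place of the observed fraction treated. Control-only and case-control weights qualify in the same way. So do double-robustness weights whose working model is fitted on independent data.

### 2.1 The Ramp Estimator and Its Critical Points

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$ of $K_z(x)=\exp\{-|x-z|^2/(2\sigma^2)\}$, with norm $\|\cdot\|$. Let $\psi(u)$ be $u$ clipped to $[-1/2,1/2]$, so that the ramp loss is $h=1/2-\psi$. Put $s_i=\operatorname{sgn}(W_i)$, with $\operatorname{sgn}(0)=1$. For $f=b+g$ with $b\in\mathbb R$ and $g\in\mathcal H$, the criterion is
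$$L_n(f)=\frac1n\sum_i|W_i|\,h\{s_if(X_i)\}+\frac\lambda2\|g\|^2 .$$

A *multiplier for $f$* is a vector $a\in[0,1]^n$ with $a_i=I\{|f(X_i)|<1/2\}$ whenever $|f(X_i)|\neq1/2$. We call $f$ *critical* if it has a multiplier such that
$$\lambda g=\frac1n\sum_iW_ia_iK_{X_i},\qquad \sum_iW_ia_i=0. \tag{2}$$
This is the first-order condition for $L_n$, so all local and global minimizers are critical.

DCA starts at $f_0=0$. Given $f_k=b_k+g_k$, it sets $o_i^k=I\{s_if_k(X_i)<-1/2\}$ and takes $f_{k+1}$ to minimize
$$G_k(f)=\frac1n\sum_i|W_i|\Big[\{\tfrac12-s_if(X_i)\}_++o_i^k\{s_if(X_i)+\tfrac12\}\Big]+\frac\lambda2\|g\|^2 .$$
Each step is a convex quadratic program, which we assume is solved exactly. The first iterate is a weighted SVM. We consider two versions.

- **Plain DCA** returns the first $f_k$ with $L_n(f_{k+1})=L_n(f_k)$. This is Huang and Fong's algorithm run to termination.
- **Damped DCA** adds $\lambda(b-b_k)^2/2$ to $G_k$ and runs in blocks of $n^{11}$ steps. It returns the last iterate of the first block over which $L_n$ falls by at most $n^{-35}$.

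### 2.2 Assumptions

Fix $d\ge1$, $\gamma\ge2$, $\kappa\ge0$ and $B\ge1$, and put $k_0=\lceil\gamma\rceil-1$. Let $\mathcal P$ be the class of laws of $(X,W)$ satisfying the following conditions, with $\tau=E(W\mid X)$.

(i) $|W|\le B$, and $X$ takes values in an open set $\mathcal X\subset(0,1)^d$, on which its density lies in $[1/B,B]$.

(ii) There is a function $\phi:\mathbb R^d\to\mathbb R$ with $|\phi|+|\nabla\phi|\ge1/B$. Its derivatives of orders $0,\dots,k_0$ are bounded by $B$, and those of order $k_0$ are $(\gamma-k_0)$-Hölder with constant $B$. On $\mathcal X\setminus\{\phi=0\}$, $\tau$ has the sign of $\phi$ and
$$B^{-1}|\phi|^\kappa\le|\tau|\le B|\phi|^\kappa .$$

(iii) $\phi$ takes both signs on $\mathcal X$, and $\mathcal X\setminus\{\phi=0\}$ has at most $B$ components $\Omega_j$. Each is a John domain. That is, there is $x_j\in\Omega_j$ such that every $x\in\Omega_j$ is joined to $x_j$ by a $B$-Lipschitz path $w:[0,1]\to\Omega_j$ with $w(0)=x$ and $\operatorname{dist}\{w(s),\Omega_j^c\}\ge s/B$.

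Bounded Lipschitz domains are John domains. Two-sided conditions like (ii) appear in Castro and Nowak (2008). They restrict the size of $\tau$ but not its smoothness. The natural case is $\kappa=1$. It holds when $\delta=0$ and $\operatorname{logit}\mathrm{Risk}_a(x)=\xi(x)-a\phi(x)$ for any bounded measurable main effect $\xi$.

### 2.3 Theoretical Results

Put $\kappa'=\max(\kappa,1)$ and
$$\sigma_n=n^{-1/\{\gamma(1+\kappa+\kappa')+d-1\}},\qquad \lambda_n=\sigma_n^{\gamma(3+\kappa)+d-3},\qquad r_n=\sigma_n^{\gamma(1+\kappa)} .$$
In Theorems 1 and 2, the tuning parameters are any fixed $\sigma\in[\sigma_n,2\sigma_n]$ and $\lambda\in[\lambda_n,2\lambda_n]$. All results are for $n\ge n_0$. Constants, including $n_0$, depend only on $(d,\gamma,\kappa,B)$, and on $\epsilon$ or $\delta$ where these appear.

**Theorem 1**—Fix $\epsilon\in(0,1/2)$. For every law in $\mathcal P$, with probability at least $1-1/n$ the following hold for all critical points $f$ simultaneously.

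(a) If $\epsilon\le P\{A_f(X)=1\}\le1-\epsilon$, then there is a rule $A'$, constant on each $\Omega_j$, such that
$$E\{|\tau(X)|\,I(A_f\neq A')\}\le Cr_n(\log n)^C .$$

(b) Either $\mathcal R(f)>c_0$ or $\mathcal R(f)\le Cr_n(\log n)^C$, where $c_0>0$ is a constant.

Thus a local search cannot end at a critical point of intermediate quality. Once the regret of a critical point is below a fixed constant, it is of order at most $r_n$, up to logarithms. The proof is in Appendix C.

**Theorem 2**—Plain DCA terminates, and damped DCA terminates within $2Bn^{46}$ iterations. For every law in $\mathcal P$, with probability at least $1-2/n$ the output $\hat f$ of either version satisfies $\mathcal R(\hat f)\le Cr_n(\log n)^C$.

The proof is in Appendix D. We have not tried to optimize the iteration bound.

**Theorem 3**—(a) Run either version of DCA for all pairs $(\sigma,\lambda)$ of powers of two in $[n^{-2},1]$. Select the output that minimizes $\sum_iW_iI\{f(X_i)\le0\}$ on an independent sample of size $n$. For every $(\gamma,\kappa,B)$ and every law in $\mathcal P$, the selected rule has expected regret at most $Cr_n(\log n)^C$.

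(b) Let $\pi=1/2$, let $W$ be given by (1), and let $B$ be sufficiently large. Every rule estimated from $n$ observations of $(X,T,Y)$ has expected regret at least
$$c\,n^{-\gamma(1+\kappa)/\{\gamma(1+2\kappa)+d-1\}}$$
for some trial whose law of $(X,W)$ lies in $\mathcal P$. For $\kappa\ge1$ this bound is $cr_n$.

For $\kappa\ge1$, hold-out-tuned DCA is therefore minimax up to logarithms without knowledge of $\gamma$ or $\kappa$. Given Theorem 2, both parts follow from standard arguments, which are supplied in Appendix E.

## 3. Example: Rare Diseases

When $\delta=0$, the weight (1) vanishes on controls, so markers are needed only for cases. The guarantee then depends on the number $n_c$ of cases, however rare the disease.

**Corollary 1**—Let $\delta=0$, let $W$ be given by (1), and suppose that the law of $(X,W)$ given $Y=1$ lies in $\mathcal P$. Run DCA on the cases, tuned for sample size $n_c\ge n_0$. Given $n_c$, with probability at least $1-2/n_c$,
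$$\mathcal R(\hat f)\le C\,P(Y=1)\,r_{n_c}(\log n_c)^C .$$

To see this, note that $E(W\mid X,Y=1)$ has the sign of $\tau$. Hence $\mathcal R(f)=E\{W(A^*-A_f)\}$ is $P(Y=1)$ times the regret under the case distribution, to which Theorem 2 applies.

For instance, suppose that $\operatorname{logit}\mathrm{Risk}_a(x)=\alpha+\xi(x)-a\phi(x)$, where $\alpha\le0$, $\xi$ is bounded and measurable, and $X$ and $\phi$ have the regularity of Section 2.2. Both risks are comparable to $e^\alpha$, and $|\tau|$ is comparable to $e^\alpha|\phi|$. The corollary applies with $\kappa=1$ and constants free of $\alpha$.

## 4. Discussion

Under our assumptions, the ramp method exploits a smooth decision boundary without a risk model and without global optimization. The convex first step of DCA identifies the correct treatment on each region. Stationarity then places the boundary accurately.

The dimension is fixed and the constants are large, so the results describe rates and not performance in small trials. Discrete markers such as genotypes are not covered. For $\kappa<1$ our upper and lower bounds differ, and we do not know whether Theorem 1 holds at the faster rate. Finally, our comparison with the SVM is with its known upper bounds. We prove no lower bound specific to the SVM.

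## References

- Blanchard G, Massart P. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization". *Annals of Statistics*. 2006; 34.
- Blaschzyk I, Steinwart I. Improved classification rates for localized SVMs. *Journal of Machine Learning Research*. 2022; 23.
- Boas HP, Straube EJ. Integral inequalities of Hardy and Poincaré type. *Proceedings of the American Mathematical Society*. 1988; 103.
- Castro RM, Nowak RD. Minimax bounds for active learning. *IEEE Transactions on Information Theory*. 2008; 54.
- Diakonikolas I, Kontonis V, Tzamos C, Zarifis N. Learning halfspaces with Massart noise under structured distributions. *Conference on Learning Theory*. 2020.
- Drelichman I, Durán RG. Improved Poincaré inequalities with weights. *Journal of Mathematical Analysis and Applications*. 2008; 347.
- Goldstein AA. Optimization of Lipschitz continuous functions. *Mathematical Programming*. 1977; 13.
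- Hu T, Liu R, Shang Z, Cheng G. Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602. 2022.
- Huang Y, Fong Y. Identifying optimal biomarker combinations for treatment selection via a robust kernel method. *Biometrics*. 2014; 70.
- Liu Y, Shen X, Doss H. Multicategory ψ-learning and support vector machine: computational tools. *Journal of Computational and Graphical Statistics*. 2005; 14.
- Mammen E, Tsybakov AB. Smooth discrimination analysis. *Annals of Statistics*. 1999; 27.
- Mei S, Bai Y, Montanari A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*. 2018; 46.
- Steinwart I, Hush D, Scovel C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*. 2006; 52.
- Steinwart I, Scovel C. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*. 2007; 35.
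- Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; 2009.
- Wang Z. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204. 2026.
- Wu Y, Liu Y. Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*. 2007; 102.
- Zhang B, Tsiatis AA, Laber EB, Davidian M. A robust method for estimating optimal treatment regimes. *Biometrics*. 2012; 68.
- Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*. 2012; 107.
- Zhou X, Mayer-Hamblett N, Khan U, Kosorok MR. Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association*. 2017; 112.

## 5. Appendix

### A. Notation and Auxiliary Facts

Throughout, $n$ is large and $\ell=\log n$. The symbols $c,C$ denote positive constants, and $L$ denotes a factor $C\ell^C$. We write $u\lesssim v$ for $u\le Lv$, and $\asymp$ for equality up to constants. With $t=\sigma^\gamma$,
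$$t\le\sigma^2,\qquad n^{-1}\asymp t^{1+\kappa+\kappa'}\sigma^{d-1},\qquad \lambda\asymp t^{3+\kappa}\sigma^{d-3},\qquad r_n\asymp t^{1+\kappa}. \tag{A1}$$
In particular, $\sigma\ge n^{-1/4}$, $cn^{-3/2}\le\lambda\le1$, $r_n\ge1/n$ and $\sigma^{-d}/n\le C\sigma^3$.

Let $U(z,a)$ be the closed ball with center $z$ and radius $a$. Put $\rho=|\phi|$, $Z=[-1,2]^d$, $R=10\sigma\sqrt\ell$ and $V=\int K_z(x)\,dz\asymp\sigma^d$. Fix a partition of $\mathbb R^d$ into congruent cubes $Q$ of diameter $\sigma$.

**Geometry.** The gradient of $\phi$ is Lipschitz, and has length at least $1/(2B)$ wherever $\rho\le1/(2B)$. Near any such point, some partial derivative is bounded away from zero on a cube of fixed size. Integrating in that coordinate gives
$$\operatorname{vol}\{x\in U(z,a):\rho(x)\le s\}\le Csa^{d-1}\qquad(a\le1,\ s>0). \tag{A2}$$
Moving along that coordinate to a zero of $\phi$ shows that $\operatorname{dist}(y,\Omega_j^c)\le C\rho(y)$ for $y\in\Omega_j$. Both statements are trivial when $s$, respectively $\rho(y)$, exceeds a constant. It follows that $\rho\ge c$ on the ball $D_j=U\{x_j,1/(2B)\}\subset\Omega_j$. Summing (A2) over dyadic levels gives, for fixed real $p$,
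$$\int_{Z\cap\{\rho>\sigma\}}\rho^{-p}\,dz\lesssim\sigma^{-(p-1)_+}. \tag{A3}$$

The next lemma is a form of the improved Poincaré inequality. Its proof follows Drelichman and Durán (2008).

**Lemma 1**—If $v$ is Lipschitz and $v_j$ is its average over $D_j$, then
$$\int_{\Omega_j}\rho^\kappa|v-v_j|\,dx\le C\int_{\Omega_j}\rho^{1+\kappa}|\nabla v|\,dx .$$

*Proof.* Fix $x\in\Omega_j$ with its path $w$. The average of $v$ over $U_s=U\{w(s),s/(2B)\}$ moves from $v(x)$ to $v_j$ as $s$ runs from 0 to 1. Its derivative in $s$ is at most $Cs^{-d}\int_{U_s}|\nabla v|$ in absolute value. If $y\in U_s$, then $|x-y|\le Cs$ and $s\le2B\operatorname{dist}(y,\Omega_j^c)\le C\rho(y)$. Hence
$$|v(x)-v_j|\le C\int_{\Omega_j}|\nabla v(y)|\int_0^{C\rho(y)}s^{-d}I(|x-y|\le Cs)\,ds\,dy .$$
On the range of integration, $\rho(x)\le C\rho(y)$. Multiply by $\rho(x)^\kappa$ and integrate over $x$. ∎

**The kernel.** For each $z$, the functions $y^\alpha e^{-|y|^2/2}/\sqrt{\alpha!}$, with $y=(x-z)/\sigma$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By Cauchy–Schwarz, every $g\in\mathcal H$ has an entire extension satisfying
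$$|g(x+iw)|\le\|g\|\exp(|w|^2/\sigma^2). \tag{A4}$$
Likewise, truncating the expansion at degree $N$ causes an error of at most $\|g\|(2^{-N}e^{|y|^2})^{1/2}$. Put
$$\mathcal F=\{b+g:|b|\le2n,\ \|g\|\le n\},\qquad\eta=\exp(-\ell^3).$$
Truncating at $N=C\ell^3$ and discretizing the coefficients shows that, on any ball of radius $2R$,
$$\mathcal F\text{ has a sup-norm }\eta\text{-net of log-cardinality}\lesssim1. \tag{A5}$$

The reproducing property gives $|\partial^\alpha g|\le C_\alpha\sigma^{-|\alpha|}\|g\|$. Define $F(z)=\max_{|\alpha|\le k_0}\sigma^{|\alpha|}|\partial^\alpha g(z)|$. When $\sigma=1$, the Fourier expression of the norm shows that $\mathcal H$ embeds continuously in every $L^2$-Sobolev space. Sobolev embedding on each cube, followed by rescaling, gives
$$\sum_Q\sup_QF^2\le C\|g\|^2,\qquad\int F^2dz\le C\sigma^d\|g\|^2. \tag{A6}$$

Call $u=qK_z$ a *test function at $z$* in either of two cases: $q$ is a polynomial in $(x-z)/\sigma$ of degree at most $k_0$ with coefficients in $[-1,1]$, or $q=\psi\circ\tilde f$ for some $\tilde f\in\mathcal F$. Test functions are bounded by $C$ everywhere and by $Cn^{-25}$ outside $U(z,R)$. In the polynomial case, $u$ is a combination with bounded coefficients of the functions $\sigma^{|\alpha|}\partial_z^\alpha K_z$, $|\alpha|\le k_0$. Therefore
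$$\|u\|\le C,\qquad|\langle g,u\rangle|\le CF(z). \tag{A7}$$

### B. A Uniform Deviation Bound

Multipliers are uncontrolled at the corners of the ramp, and $f$ may be almost equal to $\pm1/2$ on a large set. We show that this is the only obstacle to uniform convergence. Lemma 2 is a version of Cartan's classical estimate.

**Lemma 2**—Let $f\in\mathcal F$ and $e\in\{-1/2,1/2\}$. If $|f(x_0)-e|\ge n^{-9}$, then
$$\operatorname{vol}\{x\in U(x_0,4R):|f(x)-e|\le\eta\}\le1/n .$$

*Proof.* For a unit vector $w$, let $J(s)=f(x_0+4Rsw)-e$. By (A4), $J$ is entire and $|J|\le n^C$ on $|s|\le4$. Since $|J(0)|\ge n^{-9}$, Jensen's formula shows that $J$ has at most $C\ell$ zeros $\zeta_j$ in $|s|<2$.

Divide $J$ by the Blaschke factors $2(s-\zeta_j)/(4-\bar\zeta_js)$. The quotient $J_0$ has no zeros in $|s|<2$, is bounded there by $n^C$, and satisfies $|J_0(0)|\ge n^{-9}$. Harnack's inequality for $\log(n^C/|J_0|)$ gives $|J_0|\ge n^{-C'}$ on $|s|\le1$. On that disc each Blaschke factor has modulus at least $|s-\zeta_j|/3$.

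Thus, if $s\in[0,1]$ is at least $n^{-2}$ from every $\zeta_j$, then $|J(s)|\ge e^{-C\ell^2}>\eta$. The remaining values of $s$ have measure at most $C\ell n^{-2}$. Integration in polar coordinates completes the proof. ∎

**Lemma 3**—With probability at least $1-1/n$, the following holds. Let $z\in Z$, and let $f\in\mathcal F$ satisfy $\sup_{U(z,R)}|f-e|\ge n^{-9}$ for both $e=\pm1/2$. Then for every multiplier $a$ for $f$ and every test function $u$ at $z$,
$$\Big|\frac1n\sum_iW_ia_iu(X_i)-E\{\tau u\,I(|f|<\tfrac12)\}\Big|\lesssim\Big[\frac{E\{u^2I(|f|<\frac12)\}}n\Big]^{1/2}+\frac1n .$$

*Proof.* Choose at most $n$ balls $D$ of radius $2R$ so that each $U(z,R)$, $z\in Z$, lies in one of them. Fix $D$, and consider all pairs $(f,u)$ allowed by the statement for some $z$ with $U(z,R)\subset D$. Use (A5) and discretize $z$ and the polynomial coefficients. This gives an $\eta$-net of these pairs, in sup-norm on $D$, of log-cardinality $\lesssim1$. We may take its members $(f',u')$ to be allowed pairs themselves.

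For each member, Lemma 2 shows that $\Delta=\{x\in D:\big||f'(x)|-\frac12\big|\le\eta\}$ has probability at most $2B/n$. Apply Bernstein's inequality and a union bound over all balls and all members. With probability at least $1-1/n$, each $\Delta$ contains $\lesssim1$ observations, and the sample mean of each variable
$$Wu'(X)\,I\{|f'(X)|<\tfrac12,\ X\in D\}$$
differs from its expectation by $\lesssim[E\{u'^2I(|f'|<\frac12)\}/n]^{1/2}+1/n$.

Now let $(f,u)$ be within $\eta$ of $(f',u')$. On $D\setminus\Delta$, both $a_i$ and $I(|f|<\frac12)$ agree with $I(|f'|<\frac12)$. Outside $D$, both test functions are $O(n^{-25})$. Replacing $(f',u')$ by $(f,u)$ therefore changes the sample mean, the expectation and the second moment by $\lesssim1/n$. ∎

### C. Proof of Theorem 1

For later use, we prove the theorem for approximate critical points in a sense similar to that of Goldstein (1977). Call $f=b+g$ *nearly critical* if there are functions $f_k=b_k+g_k$, $k=1,\dots,M$, with multipliers $a^k$, such that $|b_k-b|+\|g_k-g\|\le n^{-10}$ and the functional
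$$\Lambda(u)=\frac1{Mn}\sum_k\sum_iW_ia_i^ku(X_i)$$
satisfies
$$|\Lambda(\beta+u)-\lambda\langle g,u\rangle|\le n^{-10}(|\beta|+\|u\|)\qquad(\beta\in\mathbb R,\ u\in\mathcal H). \tag{C1}$$
Critical points are nearly critical with $M=1$.

Work on the event of Lemma 3, and let $f$ be nearly critical with $\epsilon\le P(A_f=1)\le1-\epsilon$. Since $A_f$ is not constant, $|b|\le\|g\|$. Also $|\Lambda(f)|\le B$, so (C1) gives $\lambda\|g\|^2\le B+2n^{-10}\|g\|$. Hence $\|g\|\le Cn^{3/4}$, and $f$ and all the $f_k$ lie in $\mathcal F$. Define
$$\bar a(x)=\frac1M\sum_kI\{|f_k(x)|<\tfrac12\},\qquad d\mu=\bar a\,dP_X,\qquad m_z=\int K_z\,d\mu .$$
Note that $|f(x)|\le1$ whenever $\bar a(x)>0$.

Call $z\in Z$ *pinned* if $\sup_{U(z,R)}|f-e|\le n^{-8}$ for $e=1/2$ or for $e=-1/2$, and *free* otherwise. At a free point, Lemma 3 applies to every $f_k$. Averaging over $k$ and using concavity of the square root, we obtain for each test function $u$ at $z$
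$$\Big|\Lambda(u)-\int\tau u\,d\mu\Big|\lesssim\Big(\frac1n\int u^2d\mu\Big)^{1/2}+\frac1n. \tag{C2}$$

Put $C_1=2B\sqrt d$. We say that $z$ is in the *layer* if $\rho(z)\le C_1R$, and in the *bulk* otherwise. By (A2), the layer has volume $\lesssim\sigma$ and meets $\lesssim\sigma^{1-d}$ cubes. In what follows, integrals of test functions outside $U(z,R)$ are absorbed into the term $1/n$.

**Step 1. Free points in the bulk.** On $U(z,R)$, $\phi$ has constant sign and $\rho\asymp\rho(z)$. Put $\nu_z=\rho(z)^{-\kappa}/n$, so that $1/n\le C\nu_z$. Apply (C1) and (C2) to $u=K_z$, and use $(m_z/n)^{1/2}=\{\rho(z)^\kappa m_z\nu_z\}^{1/2}$. Young's inequality gives
$$c\,\rho(z)^\kappa m_z\le\lambda\operatorname{sgn}\{\phi(z)\}\,g(z)+L\nu_z. \tag{C3}$$
By (C2) and (C3), every test function $u$ at $z$ satisfies
$$|\Lambda(u)|\lesssim\rho(z)^\kappa m_z+\nu_z\lesssim\lambda|g(z)|+\nu_z. \tag{C4}$$
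Taking $q$ to be each coordinate of $(x-z)/\sigma$ and using (C1), we get
$$\lambda\sigma|\nabla g(z)|\lesssim\lambda|g(z)|+\nu_z. \tag{C5}$$

**Step 2. Free points in the layer.** Put $\omega=t^{2+\kappa}\sigma^{d-1}$, so that $1/n\asymp\omega t^{\kappa'-1}\le\omega$. We claim that
$$S_z:=\int(\rho+t)^{1+\kappa}K_z\,d\mu\lesssim\omega+\lambda\sigma F(z). \tag{C6}$$

Let $p_z$ be the Taylor polynomial of $\phi$ at $z$ of degree $k_0$, and let $u=p_zK_z$. Because $\rho(z)\le C_1R$, the function $u/(CR)$ is a test function. On $U(z,R)$ we have $|p_z-\phi|\le t'$, where $t'=CR^\gamma$ satisfies $t\le t'\lesssim t$.

On the part of this ball where $\rho\ge2t'$, the polynomial $p_z$ has the sign of $\tau$, and $\tau p_z\ge c(\rho+t)^{1+\kappa}$. The rest of the ball has volume $\lesssim t\sigma^{d-1}$ by (A2). There, both $|\tau p_z|$ and $(\rho+t)^{1+\kappa}$ are $\lesssim t^{1+\kappa}$. Therefore
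$$\int\tau u\,d\mu\ge cS_z-L\omega .$$
Next, $(\rho+t)^2\le Ct^{1-\kappa'}(\rho+t)^{1+\kappa}$, so the error in (C2) is $\lesssim(\omega S_z)^{1/2}+\omega$. Finally, (C1) and (A7) give $|\Lambda(u)|\lesssim\lambda\sigma F(z)+\omega$. Combining these three bounds proves (C6).

**Step 3. The norm.** Let $H(z)=\Lambda\{(\psi\circ f)K_z\}$. Whenever $a_i^k>0$, we have $|f(X_i)-\psi\{f(X_i)\}|\le n^{-10}$. Also $\int_{Z^c}K_z(X_i)\,dz$ is smaller than any power of $1/n$. Taking $(\beta,u)=(b,g)$ in (C1) therefore gives
$$\lambda\|g\|^2=V^{-1}\int_ZH(z)\,dz+O(n^{-9}).$$
We bound $H(z)$ in three cases.

- If $z$ is pinned, then $H(z)=\pm\Lambda(K_z)/2+O(n^{-8})$, so $|H(z)|\le\lambda|g(z)|+Cn^{-8}$.
- If $z$ is free and in the bulk, then $|H(z)|\lesssim\lambda|g(z)|+\nu_z$ by (C4).
- If $z$ is free and in the layer, use $\int\rho^\kappa K_z\,d\mu\le S_z/t$ and $m_z/n\le t^{-1-\kappa}S_z/n\le C\omega S_z/t^2$. Then (C2) and (C6) give $|H(z)|\lesssim\{\omega+\lambda\sigma F(z)\}/t$.

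Integrate these bounds using (A3), (A6) and Cauchy–Schwarz. This yields
$$\lambda\|g\|^2\lesssim\frac{\sigma^{1-\kappa'-d}}n+\frac{\sigma^{1-d}\omega}t+\lambda\|g\|\Big(\sigma^{-d/2}+\frac{\sigma^{(3-d)/2}}t\Big)\lesssim r_n+(r_n\lambda\|g\|^2)^{1/2},$$
where the last step uses (A1). Hence
$$\lambda\|g\|^2\lesssim r_n,\qquad\|g\|\lesssim\sigma^{(3-d)/2}/t. \tag{C7}$$

**Step 4. The intercept.** We show that
$$1+|b|\lesssim\sigma^2/t. \tag{C8}$$
Assume $b\ge0$; the other case is symmetric. Integrating (C1) with $u=K_z$ over $Z$, and using $|\Lambda(1)|\le n^{-10}$, gives $|\int_Zg|\le1$. On the set $\{f\le0\}\cap\mathcal X$, which has volume at least $\epsilon/B$, we have $g\le-b$. Thus $b\le C(1+\int_Zg_+)$.

By (A2), (A6) and (C7), the region $\{\rho\le2C_1R\}$ contributes $\lesssim\sigma^{(d+1)/2}\|g\|\lesssim\sigma^2/t$ to this integral.

Now suppose that $\rho(z)>2C_1R$ and $g(z)>2$. Then $f(z)>2$, so every point of $Z\cap U(z,R)$ is free and in the bulk. If $\phi(z)<0$, then (C3) gives $\lambda g(z)\lesssim\nu_z$.

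If $\phi(z)>0$, consider any $x\in\mathcal X\cap U(z,R)$ with $\bar a(x)>0$. There $g(x)\le1$, so (C3) at $x$ gives
$$\rho(z)^\kappa\mu\{U(x,\sigma)\}\lesssim\lambda+\nu_z .$$
All such $x$ can be covered by $\lesssim1$ of these balls, so $\rho(z)^\kappa m_z\lesssim\lambda+\nu_z$. By (C1) and the first inequality in (C4), $\lambda g(z)\lesssim\lambda+\nu_z$.

We have shown that $g_+(z)\lesssim1+\nu_z/\lambda$ whenever $\rho(z)>2C_1R$. By (A3) and (A1), the integral of this bound is $\lesssim1+(\sigma^2/t)(t/\sigma)^{\kappa'-1}$. Since $t\le\sigma^2$, (C8) follows.

**Step 5. The weighted gradient.** We show that
$$\int\rho^{1+\kappa}|\nabla g|\,d\mu\lesssim r_n. \tag{C9}$$
For each cube with $\mu(Q)>0$, choose $z_Q\in Q\cap\mathcal X\cap\{\bar a>0\}$ at which $|\nabla g|$ is at least half its supremum over that set. The cube contributes at most $C|\nabla g(z_Q)|\int_Q\rho^{1+\kappa}K_{z_Q}\,d\mu$.

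If $z_Q$ is pinned, Taylor's formula with step $n^{-5}$ and the bound $|\nabla^2g|\le Cn^{3/2}$ give $|\nabla g(z_Q)|\le Cn^{-3}$. These cubes contribute $O(n^{-3})$ in total.

By (C6), (A6) and (C7), the cubes with $z_Q$ free and in the layer contribute
$$\lesssim\sum_Q\frac{F(z_Q)}\sigma\{\omega+\lambda\sigma F(z_Q)\}\lesssim\omega\sigma^{-(d+1)/2}\|g\|+\lambda\|g\|^2\lesssim r_n .$$

If $z_Q$ is free and in the bulk, then $|g(z_Q)|\le1+|b|\lesssim\sigma^2/t$. By (C3), (C5) and (A3), these cubes contribute
$$\lesssim\sum_Q\frac{\rho(z_Q)}{\lambda\sigma}\Big(\frac{\lambda\sigma^2}t+\nu_{z_Q}\Big)^2\lesssim\frac{\lambda\sigma^{3-d}}{t^2}+\frac{\sigma^{1-d-2\kappa'}}{n^2\lambda}\asymp r_n\{1+(t/\sigma)^{2\kappa'-2}\}.$$
This proves (C9).

**Step 6. Conclusion.** Let $v=M^{-1}\sum_k\psi\circ f_k$. Then $|v-\psi\circ f|\le n^{-10}$, and $|\nabla v|\le\bar a\,(|\nabla g|+n^{-9})$ almost everywhere. Lemma 1, (C9) and the lower bound on the density give
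$$\int_{\Omega_j}\rho^\kappa|v-v_j|\,dx\lesssim r_n. \tag{C10}$$

We claim that $|v_j|\ge1/4$. Otherwise, since $\rho\ge c$ on $D_j$, (C10) shows that $N=\{x\in D_j:|v(x)|<1/3\}$ has volume at least $c$. Every $x\in N$ is free, lies in the bulk, and has $\bar a(x)=1$. By (C3) and (C8), $\mu\{U(x,\sigma)\}\lesssim\lambda\sigma^2/t+1/n$. Covering $N$ by $C\sigma^{-d}$ such balls gives
$$c\le\mu(N)\lesssim\sigma^{-d}(\lambda\sigma^2/t+1/n)\le C\sigma^3,$$
which is impossible for large $n$.

Set $A'=I(v_j>0)$ on $\Omega_j$. Wherever $A_f\ne A'$, we have $|v-v_j|\ge1/5$. Part (a) now follows from (C10).

For (b), fix $\epsilon$, depending only on $d$ and $B$, so that $P(X\in D_j)\ge2\epsilon$ for all $j$. Since $|\tau|\ge c$ on $D_j$, there is $c_0>0$ such that $\mathcal R(f)\le c_0$ forces $A_f=A^*$ on a subset of each $D_j$ of probability at least $\epsilon$. Both signs of $\phi$ occur, so (a) applies. If $A'\neq A^*$ on some $\Omega_j$, the left side in (a) would be at least $c\epsilon$, which is impossible for large $n$. Hence $A'=A^*$, and (b) follows. ∎

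### D. Proof of Theorem 2

Since $h(u)=(\frac12-u)_+-(-\frac12-u)_+$, we have $G_k\ge L_n$, with equality at $f_k$. Both versions of DCA therefore make $L_n$ nonincreasing, starting from $L_n(0)\le B/2$.

**Plain DCA.** The value $\min G_k$ lies between $L_n(f_{k+1})$ and $L_n(f_k)$, and depends only on $o^k\in\{0,1\}^n$. Strict descent thus cannot continue forever. At termination $f_k$ minimizes $G_k$, and the optimality conditions for $G_k$ are (2).

**Damped DCA.** Every block except the last lowers $L_n$ by more than $n^{-35}$, which gives the iteration bound. The subproblems are $\lambda$-strongly convex in $(b,g)$, so
$$L_n(f_{k-1})-L_n(f_k)\ge\tfrac\lambda2\{(b_k-b_{k-1})^2+\|g_k-g_{k-1}\|^2\}.$$
Let $M=n^{11}$. By Cauchy–Schwarz, every iterate in the final block satisfies
$$|b_k-\hat b|+\|g_k-\hat g\|\le2(Mn^{-35}/\lambda)^{1/2}\le2n^{-11}.$$
The optimality condition for $f_k$ is
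$$\frac1n\sum_iW_i(e_i^k-o_i^{k-1})\{\beta+u(X_i)\}=\lambda\langle g_k,u\rangle+\lambda(b_k-b_{k-1})\beta\qquad(\beta\in\mathbb R,\ u\in\mathcal H).$$
Here $e_i^k\in[0,1]$ equals $I\{s_if_k(X_i)<\frac12\}$ unless $s_if_k(X_i)=\frac12$. Thus $a^k=e^k-o^k$ is a multiplier for $f_k$, and
$$e^k-o^{k-1}=a^k+(o^k-o^{k-1}).$$
Average the optimality conditions over the block. The differences $o^k-o^{k-1}$ telescope, and contribute at most $B(|\beta|+\|u\|)/M$. The right side averages to $\lambda\langle\hat g,u\rangle$, up to an error of $Cn^{-11}(|\beta|+\|u\|)$. Hence (C1) holds and $\hat f$ is nearly critical.

**The regret is below $c_0$.** Define
$$f^\circ=\frac1{2V}\int_Z\operatorname{sgn}\{\phi(z)\}K_z\,dz .$$
Then $|f^\circ|\le1/2$ and $\lambda\|f^\circ\|^2\le C\lambda\sigma^{-d}=o(1)$. On the bulk part of $\mathcal X$, $f^\circ-\operatorname{sgn}(\phi)/2\to0$ uniformly. Hence $E(|\tau|/2-\tau f^\circ)=o(1)$.

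The hinge and ramp losses agree on $[-1/2,1/2]$, and $f^\circ$ has intercept zero. For either version of DCA, therefore,
$$L_n(\hat f)\le L_n(f_1)\le G_0(f^\circ)=L_n(f^\circ).$$
Because $|W_i|h\{s_if(X_i)\}=|W_i|/2-W_i\psi\{f(X_i)\}$, this gives
$$\frac1n\sum_iW_i\psi\{\hat f(X_i)\}\ge\frac1n\sum_iW_if^\circ(X_i)-o(1).$$

We have $\|\hat g\|^2\le B/\lambda\le n^2$. So $\psi\circ\hat f=\psi\circ f$ for some $f\in\mathcal F$, obtained by truncating the intercept if necessary. By (A5), the $\eta$-entropy of $\mathcal F$ on $[0,1]^d$ is $\lesssim\sigma^{-d}$. Hoeffding's inequality then shows that, with probability at least $1-1/n$, the sample means of $W\psi\{f(X)\}$ differ from their expectations by $\lesssim(\sigma^{-d}/n)^{1/2}$, uniformly over $\mathcal F$. On this event,
$$\mathcal R(\hat f)\le2E\{|\tau|/2-\tau\psi(\hat f)\}=o(1),$$
uniformly over $\mathcal P$. Theorem 1(b), as proved in Appendix C for nearly critical points, completes the proof. ∎

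### E. Proof of Theorem 3

**(a)** We use the standard hold-out argument (Blanchard and Massart, 2006). By (A2) and (ii), $P(A_f\ne A^*)\le Cs+Bs^{-\kappa}\mathcal R(f)$ for every $s>0$. Optimizing over $s$ gives $P(A_f\ne A^*)\le C\mathcal R(f)^{1/(1+\kappa)}$.

The bounded variable $W(A^*-A_f)$ therefore has mean $\mathcal R(f)$ and second moment at most $C\mathcal R(f)^{1/(1+\kappa)}$. Condition on the training sample, and apply Bernstein's and Young's inequalities to the $O(\ell^2)$ candidates. With probability at least $1-1/n$, each validation mean differs from $\mathcal R(f)$ by at most
$$\mathcal R(f)/2+C(\ell/n)^{(1+\kappa)/(1+2\kappa)} .$$
The second term is $\lesssim r_n$. So the selected rule has regret at most three times that of the best candidate, plus $Lr_n$. The grid contains a pair to which Theorem 2 applies. The exceptional events add at most $3B/n\le3Br_n$ to the expected regret.

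**(b)** We use a hypercube construction of the kind in Mammen and Tsybakov (1999). For this part only, let $1/\sigma$ be an integer of order $n^{1/\{\gamma(1+2\kappa)+d-1\}}$, and put $t=\sigma^\gamma$. Let $X$ be uniform on $(0,1)^d$. Write $x=(x',x_d)$ and $y=x_d-1/2$.

Take a smooth function $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^{d-1}$ and equal to 1 on $[1/3,2/3]^{d-1}$. For a binary vector $\zeta$ indexed by $j\in\{0,\dots,1/\sigma-1\}^{d-1}$, put
$$\Gamma_\zeta(x')=t\sum_j\zeta_j\chi(x'/\sigma-j),\qquad\phi_\zeta=\tanh(y-\Gamma_\zeta).$$
When $d=1$, take $\Gamma_\zeta=t\zeta$ with $\zeta\in\{0,1\}$. Let $y_\zeta=y-\Gamma_\zeta$ if $|y|\le2t$, and $y_\zeta=y$ otherwise. Define
$$\tau_\zeta=\tfrac{1-\delta}2\operatorname{sgn}(y_\zeta)|y_\zeta|^\kappa,\qquad \mathrm{Risk}_0=\tfrac{1+\delta+\tau_\zeta}2,\qquad \mathrm{Risk}_1=\tfrac{1-\delta-\tau_\zeta}2 .$$

The Hölder norms of $\phi_\zeta$ are uniformly bounded, $|\phi_\zeta|+|\nabla\phi_\zeta|\ge1$, and $y_\zeta/\phi_\zeta\asymp1$ on the cube. The two regions are uniformly bi-Lipschitz images of a cube, so they are John domains with a common constant. All these laws thus lie in $\mathcal P$ for large $B$. Their risks are bounded away from 0 and 1.

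Changing one coordinate $\zeta_j$ changes the risks by $O(t^\kappa)$ on a set of volume $O(t\sigma^{d-1})$. The Kullback–Leibler divergence between the two samples is therefore at most $Cnt^{1+2\kappa}\sigma^{d-1}\le C$. It follows that the two error probabilities of any test between them sum to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

On the box where $\chi(x'/\sigma-j)=1$ and $t/3<y<2t/3$, the two net benefits have opposite signs and magnitude at least $ct^\kappa$. Apply the testing bound to the estimated decision at each point of this box. Integrate over the box, average over $\zeta$, and sum over the $\sigma^{1-d}$ disjoint boxes. The average expected regret is at least $c\,\sigma^{1-d}\cdot t\sigma^{d-1}\cdot t^\kappa=ct^{1+\kappa}$, as claimed. ∎
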